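\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\spd}{\mathbb P_m}
\newcommand{\gm}{\mathbin{\#}}
\newcommand{\Sym}[1]{\mathfrak S_{#1}}
\newcommand{\Alt}[1]{\mathfrak A_{#1}}
\DeclareMathOperator{\stab}{Stab}
\DeclareMathOperator{\rstab}{RStab}

\title{Reductive symmetries of matrix geometric means:\\
a short proof of Poloni's obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetry of a composite matrix mean is called reductive if it follows from the known
permutation symmetries of its constituents alone. Poloni showed that a reductively symmetric
geometric mean of four matrices can be composed from means of fewer matrices, and that for
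$n>4$ there is a group-theoretical obstruction, both for such compositions and for
symmetry-preserving iterations on $n$-tuples. We give a short proof of this result. It needs no
normal form for compositions and no classification of subgroups of small index, and it applies
directly to compositions of any depth, with repeated arguments allowed.
\end{abstract}

\section{Introduction}

\paragraph{Literature review}
Ando, Li and Mathias \cite{alm} listed ten properties required of a geometric mean of $n$
positive definite matrices, and obtained such a mean by iterating means of $n-1$ matrices. Bini,
Meini and Poloni \cite{bmp} found a faster iteration with the same recursive structure.
P\'alfia's iteration \cite{palfia} uses only means of two matrices, but gives up permutation
invariance. The Riemannian centroid is defined by minimization instead; Lawson and Lim \cite{ll}
proved its monotonicity, which was the last of the ten properties in doubt.

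Poloni \cite{poloni} asked how much symmetry can be produced by composing and iterating simpler
means, and found that the answer changes between $n=4$ and $n=5$. The same threshold appears in
universal algebra. Carvalho and Krokhin \cite[Lemma~4 and Theorem~3]{ck} give the four-variable
construction for abstract operations, and show that cyclic operations of all arities need not
generate a symmetric operation of arity five. For the role of finite simple groups in related
questions, see Meyer and Starke \cite{ms}. We know of no proof of Poloni's full result other than
the original one.

\paragraph{Notations}
We write $\spd$ for the set of $m\times m$ Hermitian positive definite matrices, and $A\le B$
when $B-A$ is positive semidefinite. A tuple $\underline A=(A_1,\dots,A_n)$ is \emph{scalar} if
its entries are all equal. The symmetric and alternating groups are $\Sym n$ and $\Alt n$;
permutations are composed from right to left.

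\paragraph{ALM properties}
A \emph{geometric mean} is a map $M:(\spd)^n\to\spd$ with the following properties.
\begin{description}
\item[P1] $M(\underline A)=(A_1\cdots A_n)^{1/n}$ when the $A_i$ commute.
\item[P2] $M(t_1A_1,\dots,t_nA_n)=(t_1\cdots t_n)^{1/n}M(\underline A)$ for $t_i>0$.
\item[P3] $M$ is invariant under permutations of its arguments.
\item[P4] $M$ is nondecreasing in each argument.
\item[P5] $M$ is continuous along decreasing sequences converging in $(\spd)^n$.
\item[P6] $M(X^*A_1X,\dots,X^*A_nX)=X^*M(\underline A)X$ for invertible $X$.
\item[P7] $M$ is jointly concave.
\item[P8] $M(A_1^{-1},\dots,A_n^{-1})=M(\underline A)^{-1}$.
\item[P9] $\det M(\underline A)=(\det A_1\cdots\det A_n)^{1/n}$.
\item[P10] $\bigl(\frac1n\sum A_i^{-1}\bigr)^{-1}\le M(\underline A)\le\frac1n\sum A_i$.
\end{description}
We take from \cite{alm} that $A\gm B:=A(A^{-1}B)^{1/2}$ is a geometric mean of two matrices, and
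that a geometric mean of three matrices exists. These facts are not used in proving the
obstructions.

\paragraph{Poloni's result}
The main result of \cite{poloni} has three parts. The terms are defined in the next sections, and
numbers refer to the arXiv version.
\begin{enumerate}
\item[(a)] A geometric mean of four matrices can be composed from $\gm$ and a single geometric
mean of three matrices \cite[Example~3.6]{poloni}.
\item[(b)] Let $n>4$, and apply a quasi-mean $Q$ to the different permuted copies of a quasi-mean
$R$ of $n$ matrices. If the reductive isotropy group of the result contains $\Alt n$, then that of
$R$ contains $\Alt n$, or that of $Q$ contains a copy of $\Alt n$ \cite[Theorem~3.7]{poloni}.
\item[(c)] Let $n>4$. If an iteration on $n$-tuples preserves $\Alt n$ or $\Sym n$, then the
isotropy group of each of its components contains a copy of $\Alt{n-1}$
\cite[Theorems~4.4 and~4.5, and the paragraph after them]{poloni}.
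\end{enumerate}
Here a \emph{copy} is an isomorphic subgroup. The inclusions in \cite{poloni} have to be read in
this way, since $Q$ need not have $n$ arguments in (b), and since exceptional subgroups arise for
$n=6$ in (c).

The original treatment of compositions first brings them to a normal form in two steps. It then
computes the group of the normal form through a coset representation, and goes through the normal
subgroups of $\Sym n$. The treatment of iterations combines a counting argument with the
classification of the subgroups of index at most $n$ in $\Sym n$ and $\Alt n$, quoted from
\cite{dm}.

In this paper both obstructions come from one observation: \emph{$\Alt n$ permutes the maps that
occur in the construction, and for $n>4$ it does so either trivially or faithfully.} The idea of
examining the kernel of an action is Poloni's. What we change is the set acted on. We use the
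arguments of the composition as they stand, or the components of the iteration. The normal form,
the coset computation and the classification are then unnecessary. The only substantial fact left
is the simplicity of $\Alt n$, which we prove in a few lines. Parts (a), (b) and (c) are contained
in Theorems~\ref{t:four}, \ref{t:comp} and~\ref{t:limit}.

\section{Quasi-means and notation}

\paragraph{Quasi-means}
Following \cite{poloni}, a \emph{quasi-mean} is a map $Q:(\spd)^r\to\spd$ satisfying P4, P6, P7,
P8 and the following weak forms of P1, P2 and P9. For some real exponents $\alpha_i$, we have
$Q(\underline A)=\prod A_i^{\alpha_i}$ on commuting tuples, and
$Q(t_1A_1,\dots,t_rA_r)=\bigl(\prod t_i^{\alpha_i}\bigr)Q(\underline A)$ on all tuples; moreover,
$\det Q(\underline A)=d$ whenever all the $A_i$ have determinant $d$. Taking $A_i=2I$ gives
$\sum\alpha_i=1$, so
\begin{equation}\label{idem}
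Q(A,\dots,A)=A.
\end{equation}
We shall need no other property of quasi-means.

\paragraph{Group theory notation}
The formula
\[
(\sigma F)(A_1,\dots,A_n):=F(A_{\sigma(1)},\dots,A_{\sigma(n)})
\]
defines a left action of $\Sym n$ on maps of $n$ matrices. The \emph{isotropy group} of $F$ is
$\stab(F):=\{\sigma:\sigma F=F\}$. A group $G$ is \emph{involved} in a group $H$ if it is a
homomorphic image of a subgroup of $H$.

A nontrivial group is \emph{simple} if its only normal subgroups are $\{e\}$ and itself. The
kernel of an action is normal, so every action of a simple group is trivial or faithful. The next
lemma goes back to Galois and Jordan, and its proof by commutators is classical; see \cite{conrad}
for several versions.

\begin{lemma}\label{l:simple}
For $n>4$, the group $\Alt n$ is simple.
\end{lemma}
\begin{proof}
The $3$-cycles generate $\Alt n$. They are conjugate in $\Alt n$, because the parity of a
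conjugating permutation can be corrected by exchanging two points outside the cycle. So it is
enough to find one $3$-cycle in a given normal subgroup $N\ne\{e\}$. Note that
$[\sigma,t]:=\sigma t\sigma^{-1}t^{-1}$ lies in $N$ whenever $\sigma\in N$ and $t\in\Alt n$.

Take $\sigma\in N$ and $a$ with $b:=\sigma(a)\neq a$. Choose $c\notin\{a,b,\sigma(b)\}$ and put
$t=(a\,b\,c)$. The cycles $t$ and $\sigma t\sigma^{-1}=(b\;\sigma(b)\;\sigma(c))$ disagree at $b$,
and together they move at most five points. Hence, after relabelling the points, the even
permutation $[\sigma,t]\in N$ is $(123)$, $(12)(34)$ or $(12345)$. In the last two cases $N$
contains, respectively,
\[
[(12)(34),(125)]=(125),\qquad [(12345),(125)]=(153).\qedhere
\]
\end{proof}

\section{Means obtained by composition}

\paragraph{Reductive symmetries}
Fix a collection of \emph{basic} quasi-means. Each basic $Q$ comes with a subgroup
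$\rstab(Q)\le\stab(Q)$ of symmetries regarded as known; for $\gm$ this is $\Sym2$. Any quasi-mean
may be declared basic, including one obtained by an earlier composition or limit.

An \emph{expression} is a variable $A_j$, with $1\le j\le n$, or a formula $Q(R_1,\dots,R_r)$ with
$Q$ basic and $R_1,\dots,R_r$ expressions. Two expressions are \emph{equivalent}, written
$E\equiv E'$, if one is turned into the other by finitely many replacements of subexpressions of
the form
\[
Q(R_1,\dots,R_r)\longrightarrow Q(R_{\tau(1)},\dots,R_{\tau(r)}),\qquad\tau\in\rstab(Q).
\]
Equivalent expressions define the same map. Let $\sigma E$ be the result of renaming each $A_j$ as
$A_{\sigma(j)}$ in $E$. Renaming respects equivalence, so $\Sym n$ acts on the equivalence
classes. The \emph{reductive isotropy group} of $E$ is
\[
\rstab(E):=\{\sigma\in\Sym n:\sigma E\equiv E\}.
\]

A replacement in $E=Q(R_1,\dots,R_r)$ either happens inside one argument or reorders the arguments
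by an element of $\rstab(Q)$. Therefore $\sigma\in\rstab(E)$ if and only if, for some
$\tau\in\rstab(Q)$,
\begin{equation}\label{match}
\sigma R_i\equiv R_{\tau(i)},\qquad i=1,\dots,r.
\end{equation}
Poloni defines reductive symmetries in words; \eqref{match} is the criterion by which he
recognizes them in the proofs of \cite[Theorems~3.1 and~3.5]{poloni}.

\paragraph{Four matrices}
We begin with Poloni's construction.

\begin{theorem}\label{t:four}
Let $G_3$ be a geometric mean of three matrices, taken as basic with $\rstab(G_3)=\Sym3$. Then
\begin{multline*}
G_4(A,B,C,D):=G_3\bigl((A\gm B)\gm(C\gm D),\\
(A\gm C)\gm(B\gm D),\ (A\gm D)\gm(B\gm C)\bigr)
\end{multline*}
is a geometric mean, and $\rstab(G_4)=\Sym4$.
\end{theorem}
\begin{proof}
Up to equivalence, each argument of $G_3$ is determined by a splitting of the four variables into
two pairs, and each of the three splittings occurs once. Any permutation of the variables permutes
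the splittings. This gives $\rstab(G_4)=\Sym4$, and hence P3.

Properties P4, P6 and P8 pass to compositions, and so do P5 and P7 in the presence of P4. In P1,
P2 and P9, each variable receives the exponent $3\cdot\frac13\cdot\frac12\cdot\frac12=\frac14$. The
upper bound in P10 follows by applying it to $G_3$ and then to each $\gm$. The lower bound follows
from the upper one by P8.
\end{proof}

\paragraph{More than four matrices}
The obstruction holds for arbitrary arguments $R_i$.

\begin{theorem}\label{t:comp}
Let $E=Q(R_1,\dots,R_r)$ be an expression, and let $G\le\rstab(E)$ be a simple group, for instance
$\Alt n$ with $n>4$. Then $G\le\rstab(R_i)$ for every $i$, or $G$ is involved in $\rstab(Q)$. If
the $R_i$ are pairwise inequivalent, the second alternative can be strengthened to: $\rstab(Q)$
contains a copy of $G$.
\end{theorem}
\begin{proof}
By \eqref{match}, $G$ permutes the equivalence classes of $R_1,\dots,R_r$. If this action is
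trivial, then $G\le\rstab(R_i)$ for every $i$.

Otherwise the action is faithful, so in \eqref{match} the permutation $\tau$ determines
$\sigma\in G$. If \eqref{match} holds for $(\sigma,\tau)$ and $(\sigma',\tau')$, then it holds for
$(\sigma\sigma',\tau\tau')$. Hence those $\tau\in\rstab(Q)$ that satisfy \eqref{match} with some
$\sigma\in G$ form a subgroup, and $\tau\mapsto\sigma$ is a homomorphism from it onto $G$. If the
$R_i$ are pairwise inequivalent, then $\sigma$ also determines $\tau$, and this homomorphism is an
isomorphism.
\end{proof}

The composition in (b), written $Q\circ R$ in \cite{poloni}, is the one in which $R_1,\dots,R_r$
represent the classes of the expressions $\sigma R$, $\sigma\in\Sym n$, once each. These arguments
are pairwise inequivalent, and one of them is equivalent to $R$. So (b) is the case $G=\Alt n$ of
the theorem.

\paragraph{Nested compositions}
Theorem~\ref{t:comp} leaves $Q$ and the $R_i$ unaltered, so it can be applied at any depth of a
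formula.

\begin{corollary}\label{c:nested}
Let $E$ be an expression, and let $G\le\rstab(E)$ be a simple group that moves some variable
occurring in $E$. Then $G$ is involved in $\rstab(Q)$ for some basic $Q$ occurring in $E$. If
moreover $G\cong\Alt k$, then $Q$ has at least $k$ arguments.
\end{corollary}
\begin{proof}
Among the subexpressions $F$ of $E$ that contain a variable moved by $G$ and satisfy
$G\le\rstab(F)$, choose a shortest one. It is not a variable, so $F=Q(R_1,\dots,R_r)$. Some $R_i$
contains a moved variable, and $G\not\le\rstab(R_i)$ by minimality. By Theorem~\ref{t:comp}, $G$
is involved in $\rstab(Q)\le\Sym r$. If $G\cong\Alt k$, then $k\ge3$ and $r!\ge k!/2>(k-1)!$, so
$r\ge k$.
\end{proof}

In particular, \emph{for $n>4$, no composition of basic quasi-means of fewer than $n$ matrices has
a reductive isotropy group containing $\Alt n$}. For compositions of $\gm$ alone, the same holds
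for every $n\ge3$: take $G\cong\Alt3$, generated by a $3$-cycle that moves a variable of $E$.

\section{Means obtained by iteration}

\paragraph{Iterations that preserve a group}
Consider a map $S=(S_1,\dots,S_n)$ from $(\spd)^n$ to itself. We say that $S$ \emph{preserves}
$H\le\Sym n$ if for each $\sigma\in H$ there is $\tau\in\Sym n$ with
\begin{equation}\label{preserve}
\sigma S_i=S_{\tau(i)},\qquad i=1,\dots,n.
\end{equation}
The definition in \cite{poloni} also requires $\tau\in H$, which we do not need. If the $S_i$ are
expressions and \eqref{preserve} holds with $\equiv$ in place of equality, we say that $S$
preserves $H$ \emph{reductively}.

When $S$ preserves $\Sym n$, reordering the starting tuple only reorders each iterate, and so does
not affect a scalar limit. This is how the means of \cite{alm,bmp} acquire P3.

\paragraph{Symmetries of the components}
We now prove (c). The last step is the standard argument showing that a subgroup of index $n$ in
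$\Alt n$ is isomorphic to $\Alt{n-1}$.

\begin{theorem}\label{t:limit}
If $S$ preserves $H$, then $H\cap\stab(S_i)$ has index at most $n$ in $H$ for every $i$. If
moreover $n>4$ and $\Alt n\le H$, then every $\stab(S_i)$ contains a copy of $\Alt{n-1}$. When $S$
preserves $H$ reductively, the same statements hold for $\rstab(S_i)$.
\end{theorem}
\begin{proof}
By \eqref{preserve}, $H$ permutes the set $X=\{S_1,\dots,S_n\}$. The index in question is the size
of the orbit of $S_i$, which is at most $n$.

Let $n>4$ and $\Alt n\le H$. If $\Alt n$ acts trivially on $X$, then every $\stab(S_i)$ contains
$\Alt n$ itself. Otherwise the action is faithful, and $n!/2\le|X|!$ forces $|X|=n$. The image of
$\Alt n$ then has index two in the symmetric group of $X$, so it is the alternating group of $X$.
In that group the stabilizer of the point $S_i$ is a copy of $\Alt{n-1}$.

In the reductive case, take for $X$ the set of equivalence classes of the $S_i$.
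\end{proof}

The proof never has to determine which copy of $\Alt{n-1}$ occurs. This is why no list of
subgroups is needed, and why $n=6$ is not a special case. The proof of (a), (b) and (c) is now
complete.

\paragraph{Iterating composite means}
Together, the two obstructions explain why the iterations of \cite{alm,bmp} call means of $n-1$
matrices.

\begin{corollary}\label{c:both}
Let $n\ge6$. Suppose that $S$ preserves $\Alt n$ reductively, and that its iterates converge to a
scalar tuple from every starting tuple. Then every $S_i$ contains a basic quasi-mean $Q$ of at
least $n-1$ matrices, with $\Alt{n-1}$ involved in $\rstab(Q)$.
\end{corollary}
\begin{proof}
Suppose that $S_i$ contains only one variable. Then it defines a coordinate projection, by
\eqref{idem}. By \eqref{preserve} and the transitivity of $\Alt n$, the components of $S$ are the
$n$ projections. So $S$ merely reorders its input, which contradicts convergence. Hence $S_i$
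contains at least two different variables.

By Theorem~\ref{t:limit}, $\rstab(S_i)$ contains a group $G\cong\Alt{n-1}$, which is simple by
Lemma~\ref{l:simple}. Since $|G|>(n-2)!$, it cannot fix two variables. Thus
Corollary~\ref{c:nested} applies to $S_i$.
\end{proof}

The discussion that closes \cite[Section~4]{poloni} does not set $n=5$ apart.
Theorem~\ref{t:limit} covers that value, but Corollary~\ref{c:both} would be false for it.

\begin{example}
Let $n=5$, and let $S_i$ be the expression $G_4$ of Theorem~\ref{t:four} in the four variables
other than $A_i$. Its basic means have at most three arguments, and
$\sigma S_i\equiv S_{\sigma(i)}$ for all $\sigma\in\Sym5$.

Convergence follows by a contraction argument, as in \cite{alm}. If $A_i\le cA_j$ for all $i,j$,
then P1--P4 give
\[
S_i(\underline A)\le c^{1/4}S_j(\underline A),\qquad c^{-1}A_i\le S_i(\underline A)\le cA_i.
\]
After $k$ steps we may therefore replace $c$ by $c_k=c^{1/4^k}$. Since $\prod_k c_k$ converges,
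each entry of the tuple converges in $\spd$. Since $c_k\to1$, the five limits coincide.
\end{example}

\section{Conclusions}

\paragraph{Scope of the results}
Both of Poloni's obstructions follow from letting $\Alt n$ act on the maps used in the
construction. For $n=4$, its action on the three splittings into pairs is neither trivial nor
faithful, and this makes $G_4$ possible. For $n>4$ no such action exists.

As in \cite{poloni}, the obstructions concern reductive symmetries of compositions and
group-preserving iterations on $n$-tuples. They restrict the ingredients of these constructions;
they are not lower bounds on the running time of arbitrary algorithms. We neither assume nor prove
Poloni's conjecture \cite[Conjecture~1]{poloni} that compositions of $\gm$ have only reductive
symmetries.

\end{document}
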